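# ON THE COINCIDENCE OF LOCAL AND GLOBAL CONSTRAINED ESTIMATORS: DOUBLE TIES, STEIN'S FORMULA AND A CONVERSE TO THE ECKART–YOUNG THEOREM

Claude

*Autonomous unpublished manuscript*

We characterize the closed subsets of a regular exponential family on which every local maximum of the likelihood is global, for all sample means in the interior of the convex support. This holds if and only if no such mean has exactly two maximum likelihood estimates, and if and only if the estimator is weakly differentiable. In the normal mean model it is also equivalent to unbiasedness of Stein's risk estimate. The proof rests on an exact integral formula for the number of spurious maxima. For generalized least squares, a nonconvex set can have this property only for a set of weight matrices of codimension at least two. We find all such weights for matrices of bounded rank: they are the Kronecker products and, at the two extreme ranks, two larger explicit families. For smooth M-estimation criteria and parameter sets that are cones in a $C^2$ chart, the same property of the tangent cone is necessary and sufficient for asymptotic equivalence of all consistent local estimators.

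*Key words and phrases.* Constrained M-estimation, local maxima, exponential family, metric projection, unbiased risk estimation, weighted low-rank approximation.

**1. Introduction.** A constrained estimator is defined by global optimization, but it is usually computed by local search. Geyer (1994) and Shapiro (2000) asked for which parameter sets this makes no difference. Shapiro showed that Clarke regularity is not enough. Under standard stochastic assumptions, he proved that near convexity makes $\sqrt n$-consistent local estimators asymptotically equivalent, and that prox-regularity makes strongly consistent ones eventually equal. Lewis, Nicolae and Tian (2024) compare regularity conditions of this kind.

These conditions are only sufficient, and they force the tangent cone to be convex. They fail, for example, for the matrices of rank at most $r$ at a matrix of lower rank, although every local solution of the least squares problem on that set is global. In this paper we give conditions that are necessary as well as sufficient.

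Call a local optimum *spurious* if it is not global. In Section 2 we consider an arbitrary closed subset of a regular exponential family. We show that its spurious maxima are generated by the data points with exactly two maximum likelihood estimates, and we count them by an integral over these points (Theorem 2.1). Thus spurious maxima occur precisely when such a double tie exists (Theorem 2.2). This may be compared with Motzkin's (1935) theorem, by which a closed set is convex iff no point has *two or more* nearest points in it. In the normal mean model, the risk of the estimator has an unbiased estimate iff there are no spurious maxima (Corollary 2.1).

In Section 3 we vary the weight matrix of a least squares problem. For a nonconvex set, the weights without spurious solutions form a set of codimension at least two (Theorem 3.1). For rank constraints we determine this set in all dimensions and ranks (Theorem 3.2). Section 4 gives the consequences for general M-estimators. There we need either a lower bound on the radius of local optimality or a conic chart for the parameter set. We do not claim an asymptotic criterion for all local minimizers on all closed sets.

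Several ingredients have a history. For distance functions, the link between absence of spurious minima and connectedness of intersections with balls is classical; see Banchoff (1970) and the survey of Alimov and Tsar'kov (2016). Our rays are those of Efron (1978). For arbitrary closed sets in Euclidean space, Hug, Last and Weil (2004) integrate along them up to the point where global optimality ends, whereas we integrate beyond that point. Cox (2020) treats almost sure uniqueness of global optima. Mei, Bai and Montanari (2018) transfer the local optima of a smooth population criterion to the sample.

Hansen and Sokol (2014) showed that the bias of Stein's (1981) risk estimate for a metric projection comes from a singular measure, and gave a sufficient condition for it to vanish. Boundary terms for piecewise regular estimators appear in Tibshirani (2015) and Mikkelsen and Hansen (2018), and Hansen (2018) proved unbiasedness for reduced rank estimators. Our Proposition 2.1 adapts the disjoint characteristics argument of Bianchini, De Lellis and Robyr (2011), whose theorem covers the normal case away from the parameter set.

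It is known that Kronecker weights reduce low-rank approximation to the theorem of Eckart and Young (1936), and that other weights can create spurious minima [Manton, Mahony and Hua (2003), Srebro and Jaakkola (2003)]. We know of no earlier classification of the weights that do not.

We denote by $\mathcal H^j$ the $j$-dimensional Hausdorff measure, by $|E|$ the Lebesgue measure of a set $E$, and by "$\Rightarrow$" convergence in distribution. Sets converge in the sense of Painlevé–Kuratowski. A set $S$ is Chernoff regular at $\theta_0$, with tangent cone $T$, if $t^{-1}(S-\theta_0)\to T$ as $t\downarrow0$.

**2. Double ties and spurious solutions.** Consider a minimal regular exponential family with densities $\exp\{\langle x,\theta\rangle-\kappa(\theta)\}$. Its natural parameter space $\Theta\subset\mathbb R^d$ is open and convex, $\nabla^2\kappa$ is positive definite, and $m:=\nabla\kappa$ maps $\Theta$ onto the interior $\mathcal Z$ of the convex support [Barndorff-Nielsen (1978)]. Let $S$ be a nonempty relatively closed subset of $\Theta$. If the sample mean is $z\in\mathcal Z$, maximum likelihood estimation is the problem

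$$\min_{\theta\in S}\ \ell_z(\theta),\qquad \ell_z(\theta):=\kappa(\theta)-\langle z,\theta\rangle. \tag{2.1}$$

We let $z$ range over all of $\mathcal Z$, even if the family is discrete.

The lower level sets of $\ell_z$ are compact in $\Theta$, locally uniformly in $z$. Hence the set $P(z)$ of global solutions is nonempty, compact and upper semicontinuous in $z$. The closed convex function $\Phi(z):=\sup_{\theta\in S}\{\langle z,\theta\rangle-\kappa(\theta)\}$ satisfies $\partial\Phi(z)=\operatorname{conv}P(z)$ on $\mathcal Z$. The estimator $\hat\theta(z):=\nabla\Phi(z)$ is defined almost everywhere.

DEFINITION 2.1. The set $S$ is *benign* if (2.1) has no spurious local solution for any $z\in\mathcal Z$. A point $z$ is a *tie* if $P(z)$ has more than one element, and a *double tie* if it has exactly two. We denote the sets of ties and of double ties by $\mathcal M$ and $\mathcal D$. For $w\in\mathcal D$ and $\theta\in P(w)$, the other element of $P(w)$ is denoted by $\theta^*$.

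We use the following facts about a finite convex function on an open convex subset of $\mathbb R^d$ [Zajíček (1979), Alberti and Ambrosio (1999), Ambrosio, Fusco and Pallara (2000), Chapter 3].

(C1) The set where the subdifferential has dimension at least $j$ is covered by countably many Lipschitz images of $\mathbb R^{d-j}$.

(C2) The distributional Hessian is a positive semidefinite matrix measure that vanishes on $\mathcal H^{d-1}$-null sets. The density of its absolutely continuous part is the pointwise Hessian. The set where the subdifferential is a nondegenerate segment $[\theta,\theta^*]$ has, $\mathcal H^{d-1}$-a.e., the approximate tangent plane $(\theta^*-\theta)^\perp$. On this set the trace of the Hessian is the measure $\|\theta^*-\theta\|\,\mathcal H^{d-1}$.

Since $\ell_z$ is strictly convex, no three points of $P(z)$ are collinear. Thus $\mathcal D$ is the set where $\partial\Phi$ is a nondegenerate segment, and $\mathcal H^{d-1}(\mathcal M\setminus\mathcal D)=0$ by (C1).

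To a pair $(z,\theta)$ we attach the ray $z_s:=m(\theta)+s(z-m(\theta))$, $s\ge0$. Let

$$K(\theta,\theta'):=\kappa(\theta')-\kappa(\theta)-\langle m(\theta),\theta'-\theta\rangle$$

be the Kullback–Leibler divergence. Then

$$\ell_{z_s}(\theta')-\ell_{z_s}(\theta)=s\{\ell_z(\theta')-\ell_z(\theta)\}+(1-s)K(\theta,\theta'). \tag{2.2}$$

So if $\theta$ minimizes $\ell_z$ over some set, it is the unique minimizer of $\ell_{z_s}$ over that set for $0\le s<1$.

LEMMA 2.1. (i) *Let $\theta$ be a spurious solution for $z$. There is $c\in(0,1)$ such that, for $s\in[0,1]$, $\theta\in P(z_s)$ iff $s\le c$. The point $z_c$ is a tie. For $c<s<1$, $\theta$ is a strict spurious solution for $z_s$.*

(ii) *Let $B\subset\Theta$ be a closed ball and $t>1$. Let $\Gamma_{B,t}$ consist of the pairs $(w,\theta)$ such that $\theta\in S\cap\operatorname{int}B$, $w_t\in\mathcal Z$ and $\theta$ minimizes $\ell_{w_t}$ over $S\cap B$. Then $\Gamma_{B,t}$ is the graph of a Lipschitz function $w\mapsto\theta$.*

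PROOF. (i) By (2.2), the values $s\in[0,1]$ with $\theta\in P(z_s)$ form an interval $[0,c]$, and $c<1$. Also, $\theta$ is the unique minimizer of $\ell_{z_s}$ in one fixed neighborhood in $S$, for all $s<1$. If $P(z_c)=\{\theta\}$, upper semicontinuity puts $P(z_s)$ in that neighborhood for $s$ slightly above $c$. Then $P(z_s)=\{\theta\}$, a contradiction. So $z_c$ is a tie, and $c>0$ because $P(m(\theta))=\{\theta\}$.

(ii) Adding the optimality inequalities for two pairs gives $\langle w_t-w'_t,\theta-\theta'\rangle\ge0$, that is,

$$t\langle w-w',\theta-\theta'\rangle\ge(t-1)\langle m(\theta)-m(\theta'),\theta-\theta'\rangle .$$

The assertion follows because $\kappa$ is strongly convex on $B$. □

Strict spurious solutions *persist* in the following sense. Suppose that $\theta$ is spurious and is the unique minimizer over $S\cap B$, where $B$ is a closed ball centered at $\theta$. Perturb the objective slightly, uniformly on compact sets, and replace $S$ by a nearby closed set. Then the minimizers within $B$ stay near $\theta$, and their value exceeds the global infimum by a fixed positive amount.

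We now count the spurious solutions. For $w\in\mathcal M$ and $\theta\in P(w)$, put

$$\tau(w,\theta):=\sup\{s\ge1:\ w_s\in\mathcal Z\text{ and }\theta\text{ is a local solution for }w_s\}.$$

The pairs with $\tau>1$ are covered by the countably many Borel sets $\Gamma_{B,t}$ with rational data. The value $\tau$ is the supremum of the $t$ that occur, so $\tau$ is a Borel function. At a double tie,

$$\langle w-m(\theta),\theta^*-\theta\rangle=K(\theta,\theta^*)>0, \tag{2.3}$$

so the ray is transversal to $\mathcal D$. By Lemma 2.1(ii), where $\tau>1$ the branch $w\mapsto\theta$ has a tangential derivative along $\mathcal D$, $\mathcal H^{d-1}$-a.e. Let $Q=Q(w,\theta)$ be the $d\times d$ matrix that agrees with this derivative on $(\theta^*-\theta)^\perp$ and annihilates $w-m(\theta)$.

THEOREM 2.1. *Let $\operatorname{Sp}(z)$ be the set of spurious solutions of* (2.1). *For every Borel function $g\ge0$,*

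$$\int_{\mathcal Z}\sum_{\theta\in\operatorname{Sp}(z)}g(z,\theta)\,dz=\int_{\mathcal D}\sum_{\theta\in P(w)}\frac{K(\theta,\theta^*)}{\|\theta^*-\theta\|}\int_1^{\tau(w,\theta)}g(w_s,\theta)\,\Delta_s\,\frac{ds}{s}\,d\mathcal H^{d-1}(w), \tag{2.4}$$

*where $\Delta_s:=|\det(sI-(s-1)\nabla^2\kappa(\theta)Q)|$.*

PROOF. Let $w\in\mathcal M$, $\theta\in P(w)$ and $1<s<\tau(w,\theta)$. Then $\theta$ is a local solution for $w_s$. It is not global, by (2.2) with $\theta'$ another point of $P(w)$. Conversely, by Lemma 2.1(i), every spurious pair $(z,\theta)$ equals $(w_s,\theta)$ for exactly one tie $w$ with $\theta\in P(w)$ and one $s\in(1,\tau]$.

Partition the pairs $(w,\theta)$ with $w\in\mathcal M$, $\theta\in P(w)$ and $\tau>1$ into countably many Borel sets, each contained in some $\Gamma_{B,t}$. On each of them the map

$$(w,s)\mapsto w_s=sw-(s-1)m(\theta(w))$$

is locally Lipschitz. The points with $w\notin\mathcal D$ or $s=\tau$ form an $\mathcal H^d$-null set, whose image is therefore Lebesgue null.

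Put $L:=sI-(s-1)\nabla^2\kappa(\theta)Q$. The derivative of the map in a direction $e$ tangent to $\mathcal D$ is $Le$. Its derivative in $s$ is $w-m(\theta)=s^{-1}L(w-m(\theta))$. By (2.3), its Jacobian is $s^{-1}\Delta_sK(\theta,\theta^*)/\|\theta^*-\theta\|$. Apply the area formula for rectifiable sets and sum over the partition. □

If the sample mean has a density and $g$ is that density, (2.4) is the expected number of spurious maxima of the likelihood. The next result shows that double ties also account for the entire singular part of the derivative of $\hat\theta$.

PROPOSITION 2.1. *The distributional divergence of $\hat\theta$ on $\mathcal Z$ is the measure*

$$\lambda=(\operatorname{div}\hat\theta)\,dz+\|\theta^*-\theta\|\,\mathcal H^{d-1}|_{\mathcal D}, \tag{2.5}$$

*where $\operatorname{div}\hat\theta$ is the pointwise divergence.*

PROOF. By (C2) and inner regularity, it suffices to show that $\lambda(E)=0$ for every compact $E\subset\mathcal Z\setminus\mathcal M$ with $|E|=0$. Put $Y:=\{z+\hat\theta(z):z\in E\}$, a compact set. For a mollification $\Phi_\varepsilon$ of $\Phi$ and a small open set $O\supset E$,

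$$\int_O\operatorname{tr}\nabla^2\Phi_\varepsilon\le\int_O\det(I+\nabla^2\Phi_\varepsilon)=|(I+\nabla\Phi_\varepsilon)(O)|.$$

By upper semicontinuity of $\partial\Phi$, the last set lies in any prescribed neighborhood of $Y$ when $O$ and $\varepsilon$ are small. Hence $\lambda(E)\le|Y|$.

Attach to each $z\in E$ the ray of $(z,\hat\theta(z))$. Let $E_1$ be the set of $z\in E$ such that $z_t\in\mathcal Z$ and $\hat\theta(z)\in P(z_t)$ for some $t>1$. Put $E_2:=E\setminus E_1$, and let $Y_1,Y_2$ be the corresponding parts of $Y$. By Lemma 2.1(ii), $E_1$ is a countable union of null sets on which $\hat\theta$ is Lipschitz. So $|Y_1|=0$.

The sets $E^s:=\{z_s:z\in E_2\}$, $0<s<1$, are measurable and pairwise disjoint. Indeed, suppose that $z_s=z'_{s'}$ with $s<s'$. Then $\hat\theta(z)=\hat\theta(z')$ by (2.2), so $z=z'_{s'/s}$ and $z'\in E_1$, a contradiction. Consequently $|E^s|=0$ for some $s$.

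The proximal map $R:=(I+\partial\Phi)^{-1}$ is Lipschitz, and almost everywhere its derivative $R'$ is symmetric with eigenvalues in $[0,1]$. The map

$$y\mapsto sR(y)+(1-s)m(y-R(y))$$

is Lipschitz near $Y$ and sends $Y_2$ onto $E^s$. Its derivative is $sR'+(1-s)\nabla^2\kappa\,(I-R')$. If this matrix annihilates $e$, taking the scalar product with $(I-R')e$ gives $(I-R')e=0$, and then $e=0$. So the Jacobian is nonzero almost everywhere, and the area formula gives $|Y_2|=0$. □

THEOREM 2.2. *For every nonempty relatively closed $S\subset\Theta$, the following are equivalent*:

(i) *For Lebesgue almost every $z\in\mathcal Z$, problem* (2.1) *has exactly one local solution.*

(ii) *$S$ is benign.*

(iii) *Every likelihood region $\{\theta\in S:\ell_z(\theta)\le c\}$, $z\in\mathcal Z$, $c\in\mathbb R$, is connected.*

(iv) *There is no double tie.*

(v) *$\hat\theta$ belongs to the Sobolev space $W^{1,1}_{\rm loc}(\mathcal Z)$.*

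PROOF. If (ii) fails, Lemma 2.1(i) provides a strict spurious solution. It persists on an open set of $z$, so (i) fails.

Assume (ii), and suppose that a likelihood region is the union of two disjoint nonempty compact sets. A minimizer over either part is a local solution, and hence is global. Take $\theta\in P(z)$ in the first part, and a compact neighborhood $W\subset\Theta$ of the second part that misses the first. For $s<1$ we have $P(z_s)=\{\theta\}$. For $s$ near 1, the minimum of $\ell_{z_s}$ over $S\cap W$ is attained in the interior of $W$. This is a spurious solution, a contradiction. So (iii) holds.

Since $P(z)$ is a likelihood region, (iii) implies (iv). By (2.5) and (C2), (v) is equivalent to $\mathcal H^{d-1}(\mathcal D)=0$, and so it follows from (iv). Finally, if $\mathcal H^{d-1}(\mathcal D)=0$, then (2.4) shows that $\operatorname{Sp}(z)$ is empty for almost every $z$. Since $|\mathcal M|=0$, this gives (i). □

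COROLLARY 2.1. *Let $Z\sim N(\mu,I_d)$, let $\varphi$ be the standard normal density, and let $\hat\theta(Z)$ be the projection of $Z$ onto a nonempty closed set $S$. Put $\widehat R:=\|Z-\hat\theta(Z)\|^2-d+2\operatorname{div}\hat\theta(Z)$. Then*

$$\mathbb E_\mu\|\hat\theta-\mu\|^2-\mathbb E_\mu\widehat R=2\int_{\mathcal D}\|\theta^*-\theta\|\,\varphi(w-\mu)\,d\mathcal H^{d-1}(w). \tag{2.6}$$

*If $S$ is benign, Stein's estimate $\widehat R$ is unbiased for every $\mu$. Otherwise it is biased downward for every $\mu$, and no statistic is unbiased for the risk on a nonempty open set of means in $\mathbb R^d$.*

PROOF. The risk equals $\mathbb E\|Z-\hat\theta\|^2-d+2\mathbb E\langle\hat\theta,Z-\mu\rangle$. Since $\hat\theta$ has linear growth and $\lambda\ge0$, integration by parts with a cutoff gives $\mathbb E\langle\hat\theta,Z-\mu\rangle=\int\varphi(z-\mu)\lambda(dz)$. This proves (2.6). By the preceding proof, its right side vanishes iff $S$ is benign.

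If $R_1(Z)$ is unbiased on an open set, uniqueness of Laplace transforms identifies the measure $(R_1-\widehat R)\,dz$ with $2\|\theta^*-\theta\|\mathcal H^{d-1}|_{\mathcal D}$. The latter is singular, so it must vanish. □

**3. Benign weight matrices.** Let $H$ be positive definite. We call a nonempty closed set $S\subset\mathbb R^d$ *benign for $H$* if it is benign when $\kappa(\theta)=\frac12\langle\theta,H\theta\rangle$. Problem (2.1) is then the least squares problem with weight matrix $H$ and data $H^{-1}z$. A convex set is benign for every $H$.

THEOREM 3.1. *Let $S\subset\mathbb R^d$, $d\ge2$, be closed and nonconvex, and put $N: =d(d+1)/2$. The matrices for which $S$ is benign form a relatively closed subset of the positive definite cone, of Hausdorff dimension at most $N-2$.*

PROOF. Closedness follows from Lemma 2.1(i) and persistence. Let $S$ be benign for $H$. By Motzkin's theorem there are ties. Let $j$ be the smallest affine dimension of $P(z)$ at a tie, and let $\mathcal M_j$ be the set of ties at which it is attained.

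We first show that $\mathcal H^{d-j}(\mathcal M_j)>0$, by a propagation argument like that of Albano and Cannarsa (1999). Fix $z\in\mathcal M_j$. Let $\bar\theta$ be in the relative interior of $\operatorname{conv}P(z)$, and let $L$ be the span of $P(z)-\bar\theta$. Strict convexity gives $\bar\theta\notin P(z)$.

For $w\in L^\perp$, minimize $\Phi(z+w+u)-\langle\bar\theta,u\rangle$ over $u\in L$. When $w=0$ the unique minimizer is 0. By convexity, for small $w$ there are minimizers $u(w)$, and $u(w)\to0$ as $w\to0$. If $P(z+w+u(w))$ were a single point $\theta$, we would have $\theta-\bar\theta\perp L$. For small $w$ this is impossible, since $\theta$ is close to $P(z)$. Thus the projection of $\mathcal M$ on $L^\perp$ contains a ball, and $\mathcal H^{d-j}(\mathcal M)>0$. By (C1), $\mathcal H^{d-j}(\mathcal M\setminus\mathcal M_j)=0$.

Now regard $\Phi$ as a convex function of $(H,z)$. Its subdifferential is the convex hull of the points $(-\frac12\theta\theta^T,\theta)$, $\theta\in P(z)$. We claim that its dimension is at least $j+2$ when $z\in\mathcal M_j$.

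By Theorem 2.2(iii), $P(z)$ is infinite. Let $x_0,\dots,x_j$ be barycentric coordinates with respect to $j+1$ affinely independent points of $P(z)$. Every further point of $P(z)$ has at least three nonzero coordinates, because no three points are collinear. Such a point is determined by the line spanned by its vector $(x_ax_b)_{a<b}$. Hence the products $x_ax_b$, which vanish at the $j+1$ chosen points, span at least two dimensions as functions on $P(z)$. So the polynomials of degree at most two span at least $j+3$ dimensions there. This proves the claim.

Let $\Sigma_j$ be the set of $(H,z)$ at which the subdifferential has dimension at least $j+2$. By (C1), $\mathcal H^{t+d-j}(\Sigma_j)=0$ for $t>N-2$. Eilenberg's inequality [Federer (1969), 2.10.25] then shows that the section of $\Sigma_j$ over $H$ is $\mathcal H^{d-j}$-null for $\mathcal H^t$-almost every $H$. We have seen that every benign $H$ violates this for some $j\le d$. □

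The bound is attained. For the unit sphere, the solution set at a tie is a full sphere in a translate of the lowest eigenspace of $H$. So there is no double tie when the lowest eigenvalue is multiple, and this is a condition of codimension two.

We turn to rank constraints. Identify the $k\times l$ matrices with $U\otimes V$, where $U=\mathbb R^k$ and $V=\mathbb R^l$. We regard a weight matrix as a bilinear form $G(X,Y)$ and write $G(X):=G(X,X)$. Its inverse is a form on the dual space.

DEFINITION 3.1. A positive definite form $G$ is *separable* if $G(a\otimes b)=A(a)B(b)$ for all $a,b$, where $A$ and $B$ are positive definite forms. It is *Kronecker* if $G=A\otimes B$.

Separability is the weaker property. For example, $\|X\|_F^2+c(X_{11}X_{22}-X_{12}X_{21})$, with $0<|c|<2$, is separable but not Kronecker.

THEOREM 3.2. *Let $1\le r<k\le l$. The set $S_r$ of real $k\times l$ matrices of rank at most $r$ is benign for $H$ if and only if at least one of the following holds*:

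(a) *$H$ is Kronecker.*

(b) *$r=1$ and $H$ is separable.*

(c) *$r=k-1$ and $H^{-1}$ is separable.*

In particular, the criterion $\sum w_{ij}(Z_{ij}-X_{ij})^2$ with positive weights has no spurious minimum on $S_r$ for any $Z$ iff the matrix $(w_{ij})$ has rank one. For all other positive weights, spurious minima occur on an open set of data.

The proof needs some linear algebra. The *skew part* of $G$ is

$$\Omega(a,a';b,b'):=\tfrac12\{G(a\otimes b,a'\otimes b')-G(a'\otimes b,a\otimes b')\}.$$

It is alternating in $(a,a')$ and in $(b,b')$. By polarization, a separable form equals $A\otimes B+\Omega$, and it is Kronecker iff $\Omega=0$. We use two observations.

(S1) A form is separable, or Kronecker, iff all its restrictions to tensor products of two planes are. Indeed, separability is the identity $G(a\otimes b)G(a'\otimes b')=G(a\otimes b')G(a'\otimes b)$.

(S2) If one factor space is a plane, the inverse of a separable form is separable. Indeed, in a basis of the plane with $A=I$, separable forms are the positive definite matrices commuting with $J\otimes I$, where $J$ is rotation by a right angle.

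For a subspace $U_0\subset U$, let $G/U_0$ be the quotient form $\min\{G(X+Y):Y\in U_0\otimes V\}$ on $(U/U_0)\otimes V$. Its inverse is the restriction of $G^{-1}$ to $U_0^\perp\otimes V^*$. We define $G/V_0$ likewise, and write $G/e$ for the quotient by the line through $e$. Quotients can be taken in any order, and quotients of Kronecker forms are Kronecker.

LEMMA 3.1. *If the matrices of rank at most one are benign for $G$, then $G$ is separable.*

PROOF. Fix $X=e\otimes f$ with $G(X)=1$. Put

$$U':=\{a:G(a\otimes f,X)=0\},\qquad V':=\{b:G(e\otimes b,X)=0\},$$

with the norms $\|a\|^2:=G(a\otimes f)$ and $\|b\|^2:=G(e\otimes b)$. Let $C$ be a bilinear form on $U'\times V'$ of operator norm less than one. Define a linear functional $\Lambda$ that vanishes on $e\otimes V+U\otimes f$ and satisfies

$$\Lambda(a\otimes b)=G(a\otimes f,e\otimes b)+C(a,b),\qquad a\in U',\ b\in V'.$$

Up to an additive constant, $G(Y-X)-2\Lambda(Y)$ is a least squares criterion with weight $G$. The rank-one matrices near $X$ are $Y=(1+c)(e+a)\otimes(f+b)$ with $c$, $a\in U'$ and $b\in V'$ small. At such $Y$ the criterion equals $c^2+\|a\|^2+\|b\|^2-2C(a,b)$ up to third-order terms. So $X$ is a local solution, and therefore a global one. Applying this to all real multiples of $Y$, we obtain

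$$G(Y)\ge\{G(X,Y)+\Lambda(Y)\}^2\quad\text{for all }Y\text{ of rank one}. \tag{3.1}$$

Take unit vectors $a\in U'$, $b\in V'$ and $Y=(e+sa)\otimes(f+tb)$. Then

$$G(Y)=1+s^2+t^2+2\gamma st+2\alpha s^2t+2\beta st^2+\rho s^2t^2,$$

where

$$\alpha=G(a\otimes f,a\otimes b),\qquad \beta=G(e\otimes b,a\otimes b),\qquad \rho=G(a\otimes b),$$

and $\gamma=G(X,a\otimes b)+G(a\otimes f,e\otimes b)$. Letting $C(a,b)\to\pm1$ in (3.1) gives $G(Y)\ge(1+\gamma st+|st|)^2$. On the lines $t=\pm s$ the two sides agree to second order. The cubic terms therefore give $\alpha=\beta=0$, and the quartic terms give $\rho\ge(1+|\gamma|)^2$.

Since $\alpha=0$, we can repeat the argument at the point $a\otimes f$, with the unit directions $e$ and $b/\sqrt\rho$. This gives $1/\rho\ge1$. Hence $\rho=1$, $\gamma=0$ and $G(Y)=(1+s^2)(1+t^2)$. Separability follows by homogeneity and continuity. □

LEMMA 3.2. *Let $\dim U=p+1$ and $\dim V=q+1$, with $3\le p\le q$. If $H/e/f$ is separable for all nonzero $e\in U$ and $f\in V$, then $H/e$ is Kronecker for every nonzero $e\in U$.*

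PROOF. In the first three steps we fix $e$ and put $G:=H/e$ and $W:=U/e$. By assumption, $(G/f)(a\otimes b)=A_f(a)B_f(b)$.

*Step 1. Up to a scalar, $A_f$ does not depend on $f$.* Fix auxiliary scalar products, and let $a\in W$ and $f\in V$ be unit vectors. Compute the determinant of $G$ on $a\otimes V+W\otimes f$ by Schur complements, in the two possible orders. This gives

$$\det(G|_{W\otimes f})\,A_f(a)^q\det B_f=\det(G|_{a\otimes V})\,D_a(f),$$

where $D_a(f)$ is the determinant of the form $a'\mapsto(G/a)(a'\otimes f)$ on $W/a$. It is a homogeneous polynomial of degree $2(p-1)$ in $f$, positive for $f\ne0$. Thus, for two fixed unit vectors $a$ and $a'$,

$$\{A_f(a)/A_f(a')\}^q=\text{const}\cdot D_a(f)/D_{a'}(f).$$

Restrict to a line $f=f_0+tf_1$, with $f_0,f_1$ independent. The ratio in braces equals $(G/f)(a\otimes f_1)/(G/f)(a'\otimes f_1)$, which is a real rational function of $t$. Write it in lowest terms. The $q$th powers of its numerator and denominator divide $D_a$ and $D_{a'}$, respectively. So both have no real zero and have degree at most $2(p-1)/q<2$. They are therefore constant, and we may take $A_f=A$.

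*Step 2. $G$ is separable.* Let $G_2$ be the restriction of $G$ to $W\otimes V_2$, where $V_2$ is a plane. If $v\in V_2^*$ has kernel spanned by $f$, then the restriction of $G_2^{-1}$ to $W^*\otimes v$ is the inverse of $G_2/f$. By Step 1 it is proportional to $A^{-1}$. So $G_2^{-1}$ is separable. By (S2) and (S1), so is $G$.

Choose scalar products such that $G(a\otimes b)=\|a\|^2\|b\|^2$. Let $\Omega_{b,f}$ be the skew $p\times p$ matrix $\Omega(\cdot,\cdot\,;b,f)$. For orthonormal $b,f$ and a unit vector $a$,

$$A(a)B_f(b)=(G/f)(a\otimes b)=1-\|\Omega_{b,f}a\|^2. \tag{3.2}$$

The linear map $b\mapsto\Omega_{b,f}a$ from $f^\perp$ to $a^\perp$ has a nontrivial kernel, since $q>p-1$. Maximizing (3.2) over $b$ gives $A(a)\max_bB_f(b)=1$. Thus $A$ is constant on the unit sphere. By (3.2) and bilinearity,

$$\text{every }\Omega_{b,f}\text{ is a scalar multiple of an orthogonal matrix}. \tag{3.3}$$

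*Step 3. If $G/a$ is Kronecker for some $a\ne0$, then so is $G$.* Let $\Omega^{a',a''}$ be the skew matrix $\Omega(a',a'';\cdot,\cdot)$, and take $\|a\|=1$. For $a',a''\perp a$, the $(a',a'')$ block of $G/a$ is

$$\langle a',a''\rangle I+\Omega^{a',a''}-\Omega^{a',a}\,\Omega^{a,a''}. \tag{3.4}$$

The skew part of $G/a$ consists of the skew-symmetric parts of these blocks.

Let $\mu$ be the maximum of $|\Omega|$ over unit arguments. Positive definiteness gives $\mu<1$. If $\mu>0$, then by (3.3) there are unit vectors $b,f$ with $\Omega_{b,f}=\mu J$, where $J$ is skew and orthogonal. Since $p\ge3$, there is a unit vector $a'$ orthogonal to $a$ and $Ja$. Then $a'':=Ja'$ is orthogonal to $a$, and $\Omega^{a',a''}$ has operator norm $\mu$. The last term of (3.4) has norm at most $\mu^2<\mu$. So the skew part of $G/a$ is nonzero.

*Step 4. Variation of $e$.* If $H/e_0$ is Kronecker for one $e_0$, then $H/e/e_0$ is Kronecker for every other line $e$, and Step 3 finishes the proof. Suppose therefore that the skew part $\Omega(e)$ of $H/e$ is nonzero for every $e$. It depends continuously on the line through $e$. By (3.3), each $\Omega_{b,f}(e)$ is either zero or a nondegenerate alternating form on $U/e$. In particular, $p$ is even.

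A nondegenerate alternating form determines an orientation through the sign of its Pfaffian, which is a homogeneous polynomial of degree $p/2$. We shall orient all the spaces $U/e$ continuously. Together with an orientation of $U$, this would choose a unit vector continuously on every line of $U$, which is impossible.

Suppose that $p/2$ is even, and fix $e$. On each linear space $\{\Omega_{b,f}:b\in V\}$ the Pfaffian has even degree and no nontrivial zero, so its sign is constant off the origin. The same holds with $b$ and $f$ interchanged. If $\Omega_{b,f}$ and $\Omega_{b',f'}$ are nonzero, choose $f''$ such that $\Omega_{b,f''}$ and $\Omega_{b',f''}$ are both nonzero. All four forms then determine the same orientation. Thus $\Omega(e)$ determines one orientation of $U/e$, and it is continuous in $e$.

Suppose that $p/2$ is odd. A homogeneous polynomial of odd degree has a nontrivial zero on every plane, so each space $\{\Omega_{b,f}:b\in V\}$ has dimension at most one. Take $\Omega_{b_0,f_0}\ne0$. For $f$ near $f_0$, the form $\Omega_{b_0,f}$ is a nonzero multiple of it, and hence every $\Omega_{b,f}$ is a multiple of it. By linearity this holds for all $f$. So $\Omega(e)=J_e\otimes\omega_e$, with $J_e$ a nondegenerate alternating form on $U/e$ and $\omega_e$ a nonzero alternating form on $V$.

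The last term of (3.4) is now symmetric. Hence the skew part of $H/e/a$ is the tensor product of $\omega_e$ with the restriction of $J_e$ to a hyperplane. This restriction is nonzero because $p>2$. Since $H/e/e'=H/e'/e$, the forms $\omega_e$ and $\omega_{e'}$ are proportional for all $e,e'$. Consequently one fixed pair $b,f$ makes $\Omega_{b,f}(e)$ nondegenerate for every $e$. This again orients the spaces $U/e$ continuously. □

PROOF OF THEOREM 3.2. *Sufficiency.* We check that there is no double tie. In case (a), a change of bases reduces $H$ to the Frobenius form. By the Eckart–Young theorem, the best approximation is unique unless the $r$th and $(r+1)$st singular values are equal and positive. In that case the best approximations are a continuous image of a Grassmannian, and so form a connected set. In case (b), $\ell_z$ agrees on $S_1$ with the criterion of a Kronecker form.

In case (c), $S_{k-1}$ is the union of the subspaces $L_u:=\{X:u^TX=0\}$, $u\ne0$. If $H^{-1}(u\otimes v)=A(u)B(v)$, the squared distance from a matrix $Z$ to $L_u$ is

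$$\max_{v\neq0}\frac{(u^TZv)^2}{A(u)B(v)}=\frac{u^TZB^{-1}Z^Tu}{u^TAu}.$$

The minimizing lines $u$ form a projective space, and the projection on $L_u$ is continuous in that line. So the set of best approximations is connected.

*Necessity.* Let $X_0$ have rank $r_0<r$, column space $U_0$ and row space $V_0$. In adapted block coordinates, replace $X_{22}$ by $X_{22}-X_{21}X_{11}^{-1}X_{12}$. This is a local diffeomorphism at $X_0$ with identity derivative. It carries $S_r$ locally onto $X_0+T$, where

$$T=\{Y:\text{the image of }Y\text{ in }(U/U_0)\otimes(V/V_0)\text{ has rank at most }r-r_0\}. \tag{3.5}$$

If $S_r$ is benign, so are the sets $t^{-1}(S_r-X_0)$. By Lemma 2.1(i) and persistence, so is their limit $T$. Nearest points in $T$ correspond one-to-one to best approximations of rank at most $r-r_0$ for the form $H/U_0/V_0$. Take $r_0=r-1$. Theorem 2.2 and Lemma 3.1 show that $H/U_0/V_0$ is separable for all $U_0,V_0$ of dimension $r-1$.

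If $r=1$, this is (b). If $r=k-1$, then $U/U_0$ is a plane. By (S2), all the restrictions of $H^{-1}$ to $U_0^\perp\otimes V_0^\perp$ are separable, and (S1) gives (c).

If $2\le r\le k-2$, apply Lemma 3.2 to the quotients of $H$ by pairs of subspaces of dimension $r-2$, with $p=k-r+1$ and $q=l-r+1$. It follows that $H^{-1}$ is Kronecker on every tensor product of subspaces of dimensions $p$ and $q+1$. By (S1), $H^{-1}$ is Kronecker, and hence so is $H$. □

**4. Asymptotics of local M-estimators.** Let $S\subset\mathbb R^d$ be closed, let $\theta_0\in S$, and let $F_n$ be continuous random functions to be minimized over $S$. We assume the usual expansion

$$n\{F_n(\theta_0+n^{-1/2}h)-F_n(\theta_0)\}=\tfrac12\langle h,Hh\rangle-\langle Z_n,h\rangle+o_p(1), \tag{4.1}$$

uniformly on bounded sets of $h$. Here $H$ is positive definite and $Z_n\Rightarrow Z$, a nondegenerate normal vector. Two estimators are *asymptotically equivalent* if they differ by $o_p(n^{-1/2})$. A *local estimator* is one that is a local minimizer with probability tending to one.

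Example 2.1 of Shapiro (2000) shows that the tangent cone cannot by itself control all local estimators. The spurious solutions in that example, however, are optimal only in neighborhoods much smaller than $n^{-1/2}$. This suggests the following notion.

DEFINITION 4.1. An estimator $\tilde\theta_n\in S$ is *firm* if for every $\varepsilon>0$ there is $\rho>0$ with the following property. For all large $n$, with probability at least $1-\varepsilon$, $\tilde\theta_n$ minimizes $F_n$ over the points of $S$ within distance $\rho n^{-1/2}$ of itself.

THEOREM 4.1. *Suppose that* (4.1) *holds and that $S$ is Chernoff regular at $\theta_0$, with tangent cone $T$. Then all firm $\sqrt n$-consistent estimators are asymptotically equivalent if and only if $T$ is benign for $H$.*

PROOF. Put $S_n:=\sqrt n(S-\theta_0)$. Suppose that $h_n\to h$ and that $h_n$ minimizes a function $q_n$ over the points of $S_n$ within distance $\rho$ of itself. If $q_n\to\ell_z$ locally uniformly, then $h$ is a local minimizer of $\ell_z$ on $T$, because $S_n\to T$.

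By Skorohod representation, every subsequential joint limit of $Z_n$ and two rescaled firm $\sqrt n$-consistent estimators therefore consists of $Z$ and two local minimizers of $\ell_Z$ on $T$. If $T$ is benign, these are equal w.p.1 by Theorem 2.2.

Conversely, let $\hat\theta_n$ minimize $F_n$ over the points of $S$ within $R_nn^{-1/2}$ of $\theta_0$, where $R_n\to\infty$ so slowly that (4.1) is uniform for $\|h\|\le R_n$. This estimator is $\sqrt n$-consistent and firm. If $T$ is not benign, there are $z$ and a closed ball $B$ whose center is spurious and is the unique minimizer of $\ell_z$ on $T\cap B$.

Let $O$ be a small open ball around $z$. If $Z_n\in O$, let $\tilde\theta_n$ minimize $F_n$ over $S\cap(\theta_0+n^{-1/2}B)$. Otherwise put $\tilde\theta_n:=\hat\theta_n$. By persistence, $\tilde\theta_n$ is firm. Moreover, on the event $\{Z_n\in O\}$, apart from a set of probability $o(1)$, the difference $n\{F_n(\tilde\theta_n)-F_n(\hat\theta_n)\}$ exceeds a fixed positive number. This event has positive limiting probability. In view of (4.1), the two estimators are not equivalent. □

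For smooth criteria on conic sets, neither firmness nor a rate of convergence has to be assumed. The majorization used below is related to the argument of Ha, Liu and Barber (2020) for rank constraints.

THEOREM 4.2. *Suppose that*:

(i) *A local $C^2$ diffeomorphism sends $\theta_0$ to $0$, has identity derivative at $\theta_0$, and carries $S$ locally onto a closed cone $T$.*

(ii) *$F_n$ is twice continuously differentiable on a fixed neighborhood of $\theta_0$, and $\sup_{\|\theta-\theta_0\|\le\delta_n}\|\nabla^2F_n(\theta)-H\|=o_p(1)$ for every $\delta_n\to0$, with $H$ positive definite.*

(iii) *$Z_n:=-\sqrt n\,\nabla F_n(\theta_0)$ has a nondegenerate normal limit.*

*Then all consistent local estimators are asymptotically equivalent if and only if $T$ is benign for $H$. In that case they are $\sqrt n$-consistent. If $T$ is benign and semialgebraic, any two of them are equal with probability tending to one.*

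PROOF. Necessity follows from Theorem 4.1. For sufficiency, note that (ii) and (iii) are preserved by the change of coordinates in (i), because $\nabla F_n=o_p(1)$ on shrinking neighborhoods of $\theta_0$. After a further linear change we may assume $S=T$, $\theta_0=0$ and $H=I$.

Take two consistent local estimators $\hat\theta_n$ and $\tilde\theta_n$. There are $\delta_n,\varepsilon_n\to0$ such that, with probability tending to one, both lie in the open ball of radius $\delta_n$ and $\|\nabla^2F_n-I\|\le\varepsilon_n$ on that ball. On this event, the map

$$y_n(\theta):=\theta-\nabla F_n(\theta)/(1+\varepsilon_n)$$

is $2\varepsilon_n$-Lipschitz on the ball. Near $\tilde\theta_n$, the function $F_n$ is majorized by

$$F_n(\tilde\theta_n)+\langle\nabla F_n(\tilde\theta_n),\theta-\tilde\theta_n\rangle+\tfrac12(1+\varepsilon_n)\|\theta-\tilde\theta_n\|^2,$$

with equality at $\tilde\theta_n$. So $\tilde\theta_n$ locally minimizes the distance from $y_n(\tilde\theta_n)$ over $T$. Since $T$ is benign,

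$$\tilde\theta_n\in P(y_n(\tilde\theta_n)), \tag{4.2}$$

where $P$ is the metric projection on $T$.

Projection on a cone does not increase the norm. Hence $\|\tilde\theta_n\|\le\|y_n(0)\|+2\varepsilon_n\|\tilde\theta_n\|$, which gives $\tilde\theta_n=O_p(n^{-1/2})$ and $\sqrt n\,y_n(\tilde\theta_n)=Z_n+o_p(1)$. The same holds for $\hat\theta_n$. The multifunction $P$ is positively homogeneous, upper semicontinuous and almost everywhere single-valued. So (4.2) gives equivalence.

If $T$ is semialgebraic, then so is $P$, and $P$ is single-valued and $C^1$ on an open set of full measure. With probability tending to one, (4.2) then gives

$$\|\hat\theta_n-\tilde\theta_n\|\le O_p(1)\,\|y_n(\hat\theta_n)-y_n(\tilde\theta_n)\|\le O_p(\varepsilon_n)\,\|\hat\theta_n-\tilde\theta_n\|,$$

which forces equality. □

EXAMPLE 4.1. Let a $k\times l$ matrix be estimated under the constraint that its rank is at most $r<k\le l$, as in the minimum chi-square method of Cragg and Donald (1997). Suppose that (ii) and (iii) hold, and that the true matrix has rank $r_0<r$, column space $U_0$ and row space $V_0$. The tangent cone (3.5) is not convex, so the parameter set is neither nearly convex nor Clarke regular. Assumption (i) nevertheless holds.

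If $H/U_0/V_0$ satisfies the condition of Theorem 3.2 for size $(k-r_0)\times(l-r_0)$ and rank $r-r_0$, any two consistent local estimators coincide with probability tending to one. In every other case there are two $\sqrt n$-consistent local estimators that are not asymptotically equivalent.

Theorems 3.1, 4.1 and 4.2 also show to what extent convexity is needed in these two settings. If the tangent cone is convex, equivalence holds for every $H$. If it is not, equivalence fails for every $H$ outside a relatively closed set of codimension at least two. The exceptional Hessians are exactly those for which no point has precisely two nearest points in the cone.
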